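# On the Rademacher Complexity of the Best Linear Representation of a Hypothesis Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitable feature map, any bounded hypothesis set is contained, on a sample of size $m$, in a family of linear predictors with weights bounded in $\ell_p$-norm. We ask how small the Rademacher complexity of that family can be made. For binary hypothesis sets of VC-dimension $v$, we give matching upper and lower bounds for every $p>1$. With $q=\max(p^*,2)$, the worst-case answer is $m^{-1/2}$ times a factor of order $1$ if $q>2v$, $\log m$ if $q=2v$, and $m^{(v-q/2)/(q+2v-2)}$ if $q<2v$. Halfspaces are extremal. With the best features and the best $p$, the bound of Awasthi, Frank and Mohri recovers the optimal rate $\sqrt{v/m}$, while the bound it replaced gives only $\sqrt{v\log(em/v)/m}$. For real-valued hypothesis sets, their bound loses a factor of order $(m/\log m)^{1/4}$ in the worst case.

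## 1. Introduction

Linear predictors are often applied to a representation of the input rather than to the input itself. Support vector machines (Cortes and Vapnik, 1995) use a kernel feature map with an $\ell_2$ constraint, and the Lasso (Tibshirani, 1996) uses a dictionary with an $\ell_1$ constraint. Which hypothesis sets arise this way has been studied mostly through margins, with negative answers (Ben-David et al., 2002; Ashlagi et al., 2026).

Awasthi, Frank and Mohri (2020) showed that, for fixed $p>1$, the empirical Rademacher complexity of $\ell_p$-bounded linear predictors is determined up to constants by $\|X^\top\|_{2,p^*}$, where the columns of $X$ are the feature vectors. This improves a bound of Kakade et al. (2008) in terms of $\|X\|_{p^*,2}$. Both results take $X$ as given, but the same hypotheses can be written with many different features. This note asks what happens when the features are chosen optimally. How small can the complexity of an $\ell_p$-linear family containing a given hypothesis set be? And does the improvement from one norm to the other survive?

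We answer the first question for the worst binary set of each VC-dimension and every $p>1$. There is a transition at $p=2v/(2v-1)$, inside the range between the Lasso and kernels. The answer to the second question is yes: for $v\ge2$ and $1<p<2$, the two norms, each optimized separately, differ by a power of $m$.

Section 2 gives the definitions. Section 3 states the upper and lower bounds (Theorems 1 and 2), treats real-valued sets (Theorem 5), and compares the two norms (Theorem 6). The proofs are in Appendices A to F.

## 2. Preliminaries

From now on, $q=p^*$ is the Hölder conjugate of $p$. The group norm $\|M\|_{r,s}$ is the $s$-norm of the vector of $r$-norms of the columns of $M$. We write $\|M\|_{r\to s}$ for the operator norm from $\ell_r$ to $\ell_s$, and $M_J$ for the submatrix with columns in $J$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $p$ and $v$ unless they are called universal.

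A hypothesis set $\mathcal H$ and a sample $S=(s_1,\dots,s_m)$, $m\ge2$, define the set $\mathcal H_S=\{(h(s_1),\dots,h(s_m)):h\in\mathcal H\}$. The empirical Rademacher complexity of a bounded set $T\subset\mathbb R^m$ is
$$\widehat{\mathfrak R}(T)=\frac1m\,\mathbb E\sup_{t\in T}\sigma\cdot t,$$
where $\sigma$ is uniform on $\{-1,+1\}^m$. For a $d\times m$ matrix $X=[x_1\dots x_m]$, let
$$\mathcal F_p(X,W)=\{X^\top w:\|w\|_p\le W\}.$$
This is a symmetric convex set with support function $u\mapsto W\|Xu\|_q$. Awasthi et al. (2020) proved that, for $p>1$,
$$\frac{W}{\sqrt2\,m}\|X^\top\|_{2,q}\le\widehat{\mathfrak R}(\mathcal F_p(X,W))\le\frac{\alpha(p)W}{m}\|X^\top\|_{2,q},\tag{1}$$
where $\alpha(p)=1$ for $p\ge2$ and $\sqrt{q/e}\le\alpha(p)\le\sqrt{(q+1)/e}$ for $p\le2$. The bound of Kakade et al. (2008), for $1<p\le2$, is
$$\widehat{\mathfrak R}(\mathcal F_p(X,W))\le\frac{\sqrt{q-1}\,W}{m}\|X\|_{q,2}.\tag{2}$$

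We say that $(X,W)$ *represents* $T$ if $T\subseteq\mathcal F_p(X,W)$. The number $d$ of features is finite but arbitrary, and $X$ may depend on the sample. Taking infima over all representations, define
$$\Lambda_p(T)=\inf\frac{W\|X^\top\|_{2,q}}{\sqrt m},\qquad\Gamma_p(T)=\inf\frac{W\|X\|_{q,2}}{\sqrt m}.$$
By (1), the least complexity of an $\ell_p$-linear family containing $T$ lies between $\Lambda_p(T)/\sqrt{2m}$ and $\alpha(p)\Lambda_p(T)/\sqrt m$. For $1<p\le2$, the inequalities of Hölder and Minkowski give
$$\sup_{t\in T}\|t\|_2/\sqrt m\le\Lambda_p(T)\le\Gamma_p(T).\tag{3}$$

A hypothesis set is *binary* if its values lie in $\{0,1\}$. Our lower bounds use the halfspaces
$$\mathcal L=\{(z,y)\mapsto 1_{y\ge b+a\cdot z}:a\in\mathbb R^{v-1},\ b\in\mathbb R\}$$
on $\mathbb R^{v-1}\times\mathbb R$. This set has VC-dimension $v$ (Wenocur and Dudley, 1981).

## 3. Best Linear Representations of Hypothesis Sets

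For an integer $v\ge1$ and $q\ge2$, define
$$\phi_{q,v}(m)=\begin{cases}1&\text{if }q>2v,\\ \log m&\text{if }q=2v,\\ m^{\frac{v-q/2}{q+2v-2}}&\text{if }q<2v.\end{cases}$$

**Theorem 1.** *Let $1<p\le2$, and let $\mathcal H$ be a binary hypothesis set of VC-dimension at most $v$. For every sample $S$ of size $m$,*
$$\Lambda_p(\mathcal H_S)\le C\,\phi_{q,v}(m).$$
*If $q\ge4v$, then $\Lambda_p(\mathcal H_S)\le18$.*

The proof is in Appendix A. The next theorem, proved in Appendix B, shows that no choice of features does better.

**Theorem 2.** *Let $1<p\le2$. For every $m\ge2$, there is a sample $S$ of size $m$ such that*
$$\Lambda_p(\mathcal L_S)\ge c\,\phi_{q,v}(m).$$

The range $p>2$ reduces to $p=2$ (Appendix C).

**Proposition 3.** *For every bounded $T$, $\Lambda_p(T)$ is nondecreasing in $p$, and $\Lambda_\infty(T)\le\sqrt2\,\Lambda_2(T)$.*

**Corollary 4.** *A binary hypothesis set $\mathcal H$ has finite VC-dimension if and only if $\sup_S\Lambda_p(\mathcal H_S)<\infty$ for some $p>1$. If its VC-dimension is at most $v$, then on every sample it is contained in a linear family with $p=4v/(4v-1)$ and Rademacher complexity at most $25\sqrt{v/m}$.*

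The direct part follows from Theorem 1 and (1). For the converse, a shattered sample has complexity $1/2$, so by (1) its size is at most $4\alpha(p)^2\sup_S\Lambda_p(\mathcal H_S)^2$.

### 3.1 Discussion

The transition has a simple origin. At Hamming scale $\delta m$, a set of VC-dimension $v$ has $O(\delta^{-v})$ increments, each of Euclidean norm $O(\sqrt{\delta m})$. Used as features, they add $O(\delta^{1/2-v/q})$ to $\Lambda_p$, and this is summable over dyadic scales when $q>2v$. For $q<2v$, it is better to stop at an intermediate scale and use one feature per sample point for the rest.

The main work is to show that no other features help. At $q=2v$, the extremal sample is a grid. For $2<q<2v$, it is a sparse random subset of a grid, whose density depends on $q$.

In view of Corollary 4, one may ask whether (1), with the best features and the best $p$, is accurate for every hypothesis set. It is not, and the loss can be determined.

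**Theorem 5.** *The following hold with universal constants.*

*(i) For every bounded $T=-T\subset\mathbb R^m$, some $p\in(1,2]$ satisfies*
$$\frac{\alpha(p)\Lambda_p(T)}{\sqrt m}\le C\Big(\frac m{\log m}\Big)^{1/4}\widehat{\mathfrak R}(T).$$

*(ii) For every $m\ge2$, there is such a set $T\ne\{0\}$ for which the reverse inequality, with $c$ in place of $C$, holds for all $p>1$.*

The proof is in Appendix D.

### 3.2 Comparison with Previous Work

The next result, proved in Appendix E, gives the best that can be obtained from (2). Its suprema range over binary sets of VC-dimension at most $v$ and samples of size $m$.

**Theorem 6.** *(i) For $1<p\le2$ and $v\ge2$,*
$$\frac{c}{\log^2m}\,m^{\frac{v-1}{q+2v-2}}\le\sup_{\mathcal H,S}\Gamma_p(\mathcal H_S)\le C\,m^{\frac{v-1}{q+2v-2}}.$$

*(ii) For $1\le v\le m$, with universal constants,*
$$\sup_{\mathcal H,S}\ \inf_{1<p\le2}\sqrt{q-1}\;\Gamma_p(\mathcal H_S)\asymp\sqrt{v\log(em/v)}.$$

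Thus the older norm has no transition. After optimizing over features and $p$, the bounds (2) and (1) yield the classical VC rates with and without the logarithm, respectively. We have not removed the factor $\log^2m$ in part (i). For $v=2$, the worst-case orders are as follows.

| $p$ | $5/4$ | $4/3$ | $3/2$ | $2$ |
|---|---|---|---|---|
| $\Lambda_p$ | $1$ | $\log m$ | $m^{1/10}$ | $m^{1/4}$ |
| $\Gamma_p$, up to $\log^2m$ | $m^{1/7}$ | $m^{1/6}$ | $m^{1/5}$ | $m^{1/4}$ |

The case $p=2$ of Theorems 1 and 2 is essentially known. For $v=1$, it is dual to the Rademacher–Menshov inequality and its sharpness (Kashin and Saakyan, 1989). For $v\ge2$, the order $m^{1/2-1/(2v)}$ is that of halfspace discrepancy (Matoušek, 1995) and of private halfspace counting (Muthukrishnan and Nikolov, 2012). Our upper bounds use the same decomposition as those two papers, and for $q>2v$ the computation is chaining in $L_q$ (Pisier, 1983). To our knowledge, the growth rates for $1<p<2$ and Theorems 5 and 6 are new.

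By the domination theorem of Pietsch (1967), $\sqrt m\,\Lambda_p(T)$ is the $q$-summing norm of the map $u\mapsto(u\cdot t)_{t\in T}$ from $\ell_2^m$ to $\ell_\infty(T)$. Lemma 8 is the easy half of this duality, and it is the only half we use.

Our random samples are analyzed in Lemma 9. Its first part is a variant of the $\Lambda(p)$ selection theorems of Bourgain (1989) and Talagrand (1995), and we claim no novelty for it. We follow Talagrand's splitting into large and small coordinates, and then use greedy approximation in the spirit of Zhang (2002). Burstein et al. (2026) recently gave a greedy proof of Bourgain's theorem.

## 4. Conclusion

We determined the worst-case complexity of the best $\ell_p$-linear representation of a VC class, for every $p>1$. Every VC class has a representation with the optimal rate $\sqrt{v/m}$ for some $p$ strictly between $1$ and $2$. The group norm $\|X^\top\|_{2,p^*}$ certifies this rate, whereas $\|X\|_{p^*,2}$ in general cannot, whatever the features.

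## Appendix A. Proof of Theorem 1

### A.1 Elementary representations

For use in Appendix E, we also treat $\widetilde\Gamma_p(T)=\inf Wm^{-1/q}\|X\|_{q,q}$. It is at least $\Gamma_p(T)$ when $q\ge2$.

**Lemma 7.** *Let $1<p\le2$.*

*(a) $\Lambda_p$ and $\widetilde\Gamma_p$ are subadditive under Minkowski sums.*

*(b) If $T$ is finite, then $\Lambda_p(T)\le|T|^{1/q}m^{-1/2}\max_T\|t\|_2$ and $\widetilde\Gamma_p(T)\le|T|^{1/q}m^{-1/q}\max_T\|t\|_q$.*

*(c) $\Lambda_p(T)\le m^{1/q-1/2}\sup_T\|t\|_p$ and $\widetilde\Gamma_p(T)\le\sup_T\|t\|_2$.*

**Proof.** (a) Both matrix norms are $\ell_q$-sums over the rows. Take two representations for which $W$ times the matrix norm equals $\lambda_1$ and $\lambda_2$. Rescale them so that $W_i=\lambda_i^{1/p}$ and the matrix norm is $\lambda_i^{1/q}$. Stacking the matrices represents the sum, with product $(\lambda_1+\lambda_2)^{1/p+1/q}=\lambda_1+\lambda_2$.

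(b) Use the elements of $T$ as rows, with $W=1$.

(c) For the first bound, take $X=I$. For the second, use the rows $2^{-m/q}\sigma$, $\sigma\in\{\pm1\}^m$, so that $\|X\|_{q,q}=m^{1/q}$. The weights $w_\sigma=2^{-m/p}\,\sigma\cdot t$ satisfy $X^\top w=t$ and $\|w\|_p=\|\sigma\cdot t\|_{L_p}\le\|t\|_2$. ∎

### A.2 Proof of the upper bound

Let $T=\mathcal H_S$. By Haussler (1995), a subset of $T$ with pairwise Hamming distances at least $\delta m$, where $0<\delta\le1$, has at most $e(v+1)(2e/\delta)^v\le(30/\delta)^v$ elements.

For $j\ge1$, let $T_j$ be a maximal such subset for $\delta=2^{-j}$, and let $T_0=\{0\}$. Each $t\in T$ is within Hamming distance $2^{-j}m$ of some $\pi_j(t)\in T_j$. Hence, for every $K\ge1$,
$$T\subseteq\Delta_1+\dots+\Delta_K+R_K,\tag{4}$$
where $\Delta_j=\{t-\pi_{j-1}(t):t\in T_j\}$ and $R_K=\{t-\pi_K(t):t\in T\}$.

All these vectors have entries in $\{0,\pm1\}$. Those in $\Delta_j$ have at most $2^{1-j}m$ nonzero entries, and those in $R_K$ have at most $2^{-K}m$. Applying Lemma 7(b) to $\Delta_j$ and Lemma 7(c) to $R_K$ gives
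$$\Lambda_p(T)\le\sqrt2\cdot30^{v/q}\sum_{j=1}^K2^{j(v/q-1/2)}+2^{-K/p}\sqrt m.$$

- If $q>2v$, let $K\to\infty$. For $q\ge4v$, the limit is at most $\sqrt2\cdot30^{1/4}/(2^{1/4}-1)<18$.
- If $q=2v$, take $K=\lceil\log_2m\rceil$.
- If $q<2v$, take $2^K\asymp m^{q/(q+2v-2)}$. Both terms are then of order $\phi_{q,v}(m)$. ∎

## Appendix B. Proof of Theorem 2

Some halfspace in $\mathcal L$ contains the whole sample, so $\Lambda_p(\mathcal L_S)\ge1$ by (3). This settles the case $q>2v$, and lets us assume that $m$ is large. Deleting columns of a representation gives a representation on a subsample, with no larger norms. We may therefore pad our samples to size $m$ with arbitrary points.

### B.1 Duality

**Lemma 8.** *Let $(\xi,t)$ be a random pair in $\mathbb R^m\times T$ such that $\|\xi\cdot u\|_{L_q}\le B\|u\|_r$ for all $u$. If $(X,W)$ represents $T$, then $\mathbb E[\xi\cdot t]\le BW\|X^\top\|_{r,q}$.*

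**Proof.** We have $\xi\cdot t\le W\|X\xi\|_q$. Applying the hypothesis to each row of $X$ gives $\mathbb E\|X\xi\|_q^q\le B^q\|X^\top\|_{r,q}^q$. ∎

In particular, if $A$ has rows $A_1,\dots,A_N$ and $t_1,\dots,t_N\in T$, choosing a uniformly random index gives
$$\frac1N\sum_{l=1}^NA_l\cdot t_l\le N^{-1/q}\,\|A\|_{r\to q}\,W\|X^\top\|_{r,q}.\tag{5}$$

### B.2 Test matrices

Consider the grid of $M=(v+1)n^v$ points
$$(z,y)\in\{0,\dots,n-1\}^{v-1}\times\{0,\dots,(v+1)n-1\}.$$
For the $N=n^v$ pairs $(a,b)\in\{0,\dots,n-1\}^{v-1}\times\{0,\dots,n-1\}$, put
$$\theta_{a,b}(z,y)=y-b-a\cdot z/n,\qquad h_{a,b}=1_{\theta_{a,b}\ge0}\in\mathcal L.$$
Since $0\le b+a\cdot z/n\le v(n-1)$, for each $z$ the grid contains the first $n$ integers $y$ with $\theta_{a,b}(z,y)\ge0$.

Write $e(\theta)=e^{2\pi i\theta}$. Let $\psi$ be a function on $[-\frac12,\frac12]$ with $|\psi|\le1$ and $\psi(-\omega)=\overline{\psi(\omega)}$. Define the real function $\kappa(\theta)=\int\psi(\omega)e(\omega\theta)\,d\omega$ and the $N\times M$ matrix $A$ with entries $\kappa(\theta_{a,b}(z,y))$.

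For $u\in\mathbb R^M$, let $\hat u_z(\omega)=\sum_yu(z,y)e(\omega y)$ and $U=\sum_z|\hat u_z|^2$, so that $\int U=\|u\|_2^2$. Then
$$(Au)(a,b)=\int\psi(\omega)\,e(-\omega b)\sum_ze(-\omega\,a\cdot z/n)\,\hat u_z(\omega)\,d\omega.$$
The Cauchy–Schwarz inequality gives
$$\|Au\|_\infty\le n^{(v-1)/2}\,\|\psi\|_{L_2}\|u\|_2.\tag{6}$$

The large sieve (Montgomery and Vaughan, 1973) states that, if the points $\omega_l$ are $\delta$-separated modulo $1$, then
$$\sum_l\Big|\sum_{j=0}^{n-1}c_je(j\omega_l)\Big|^2\le(n+\delta^{-1})\sum_j|c_j|^2.$$
For $0<|\omega|\le\frac12$, the points $\omega l/n$, $0\le l<n$, are $|\omega|/n$-separated. Bessel's inequality in $b$, followed by the large sieve in each coordinate of $a$, yields
$$\|Au\|_2^2\le\int|\psi(\omega)|^2\Big(\frac{2n}{|\omega|}\Big)^{v-1}U(\omega)\,d\omega.\tag{7}$$

### B.3 Proof of the lower bound, case $q=2v$

Take the largest $n$ with $M\le m$, and let the sample contain the grid. Choose $\psi(\omega)=-i\operatorname{sign}\omega$, so that $\kappa(\theta)=(1-\cos\pi\theta)/(\pi\theta)$. For $\theta\ge0$, we have $\kappa(\theta)\ge0$ and $\kappa(\theta)+\kappa(\theta+1)\ge2/(\pi(\theta+1))$. Summing over $y$ and $z$ gives
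$$A_{a,b}\cdot h_{a,b}\ge c\,n^{v-1}\log n.$$

We claim that $\|A\|_{2\to2v}\le Cn^{(v-1)/2}$. For $v=1$, this is (7). For $v\ge2$, we split frequencies as in the proof of Sobolev's inequality by Chemin and Xu (1997).

Let $\|u\|_2=1$, $F=n^{-(v-1)/2}Au$ and $\rho>0$. By (6), the frequencies $|\omega|\le\rho^2/8$ contribute at most $\rho/2$ to each entry of $F$. Applying (7) to the other frequencies,
$$\#\{|F|>\rho\}\le\frac4{\rho^2}\int_{|\omega|>\rho^2/8}\Big(\frac2{|\omega|}\Big)^{v-1}U(\omega)\,d\omega.$$
Multiplying by $2v\rho^{2v-1}$ and integrating over $\rho$ gives $\|F\|_{2v}^{2v}\le\frac{4v}{v-1}16^{v-1}$, which proves the claim.

Since $N^{-1/q}=n^{-1/2}$, inequality (5) with $r=2$ now gives $W\|X^\top\|_{2,q}\ge c\,n^{v/2}\log n$. As $m\asymp n^v$, we obtain $\Lambda_p(\mathcal L_S)\ge c\log m$. ∎

### B.4 Proof of the lower bound, case $q<2v$

Here $v\ge2$. The construction below is valid for all $q\ge2$, and is used again in Appendix E. It relies on the following lemma, proved in Appendix F.

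**Lemma 9.** *Fix $q\ge2$. Let $A$ be an $N\times M$ matrix with $N,M\le D^2$ and $\|A\|_{2\to2}^2\le D$. Assume that its entries lie in $[-1,1]$ and that its rows have $\ell_1$-norm at most $D$. Put $k=D^{2/q}$, and let $J$ contain each column index independently with probability $\tau=k/D$. With probability tending to $1$ as $D\to\infty$,*
$$\text{(a)}\quad\|A_J\|_{2\to q}\le C\sqrt k,\qquad\qquad\text{(b)}\quad\|A_J\|_{q\to q}\le Ck^{1/p}\log^2D.$$

Fix a smooth, even, nonnegative and nonzero $\psi$ supported in $\frac1{12}\le|\omega|\le\frac16$. Then $\kappa$ decays rapidly, and $\kappa\ge c$ on $[0,1]$. Scale $\psi$ so that $\psi\le1$ and $\sum_{j\in\mathbb Z}|\kappa(\theta+j)|\le1$ for all $\theta$. By (7), the matrix $A$ satisfies the hypotheses of Lemma 9 with $D=(24n)^{v-1}$.

Take the largest $n$ with $2\tau M\le m$. Then
$$m\asymp\tau n^v\asymp nk\asymp n^{(q+2v-2)/q}.\tag{8}$$

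Let $t_{a,b}=h_{a,b}-h_{a,b+1}=1_{0\le\theta_{a,b}<1}$. Each $t_{a,b}$ equals $1$ at exactly $n^{v-1}$ grid points. For a grid point $s$, put $\mu(s)=n^{1-v}\sum_{a,b}t_{a,b}(s)$. At most one $b$ contributes for each $a$, so $0\le\mu\le1$. Also $\sum_s\mu(s)=n^v$.

By Chebyshev's inequality and Lemma 9, for large $n$ there is a set $J$ that satisfies (a), (b), $|J|\le2\tau M\le m$ and $\mu(J)\ge\tau n^v/2$. Let $S$ contain $J$, and let $(X,W)$ represent $\mathcal L_S$.

Consider any $I\subseteq J$ with $\mu(I)\ge\tau n^v/4$. The pair $(X_I,2W)$ represents the restrictions of the $t_{a,b}$ to $I$. For these vectors and the matrix $A_I$, the left side of (5) is at least $c\,n^{v-1}\mu(I)/N\ge ck$. Therefore, for every $r\ge1$,
$$W\|X_I^\top\|_{r,q}\ge\frac{c\,k\,n^{v/q}}{\|A_J\|_{r\to q}}.\tag{9}$$
Take $I=J$ and $r=2$. By (a) and (8),
$$\Lambda_p(\mathcal L_S)\ge\frac{c\sqrt k\,n^{v/q}}{\sqrt{nk}}=c\,n^{v/q-1/2}\asymp m^{\frac{v-q/2}{q+2v-2}}.\qquad∎$$

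## Appendix C. Proof of Proposition 3

Let $1<p<\bar p\le\infty$, and let $\bar q$ be the conjugate of $\bar p$. Take a representation in $\ell_{\bar p}$ with no zero rows, and normalize it so that its row norms are $\mu_j^{1/\bar q}$ with $\sum_j\mu_j=1$.

Multiply row $j$ by $\mu_j^{1/q-1/\bar q}$, and multiply $w_j$ by the reciprocal $\mu_j^{1/p-1/\bar p}$. The new matrix has $\|X^\top\|_{2,q}=1$. By Hölder's inequality, the new weights have $\ell_p$-norm at most $\|w\|_{\bar p}$. Hence $\Lambda_p\le\Lambda_{\bar p}$.

Next, let $(X,W)$ be a representation in $\ell_2$, and let $Y$ have rows $2^{-d}\sigma^\top X$, $\sigma\in\{\pm1\}^d$. Then $\|Y^\top\|_{2,1}=\mathbb E\|X^\top\sigma\|_2\le\|X^\top\|_{2,2}$. By Khintchine's inequality, $\|Yu\|_1\ge\|Xu\|_2/\sqrt2$ for all $u$. Comparing support functions gives $\mathcal F_2(X,W)\subseteq\mathcal F_\infty(Y,\sqrt2W)$. ∎

## Appendix D. Proof of Theorem 5

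All constants in this appendix are universal. Put $\lambda=\sqrt m\,\Lambda_p$ and $Q=\sqrt{m/\log m}$, and recall that $\alpha(p)\asymp\sqrt q$ for $p\le2$.

### D.1 Proof of the upper bound

Normalize so that $m\widehat{\mathfrak R}(T)=1$. By symmetry and Khintchine's inequality, $\|t\|_2\le\sqrt2$ on $T$. Let $q=\max(2,Q)$. We must show that $\lambda(T)\le C$.

The theorem of Bednorz and Latała (2014) gives $T\subseteq T_1+T_2$, with $\sup_{T_1}\|t\|_1\le C$ and $\mathbb E\sup_{T_2}g\cdot t\le C$ for a standard Gaussian vector $g$. We may assume that $T_2\subseteq T-T_1$, so that $\|t\|_2\le C$ on $T_2$. By Lemma 7(c), $\lambda(T_1)\le Cm^{1/q}\le C$.

By Sudakov's inequality (Ledoux and Talagrand, 1991), $T_2$ contains a Euclidean $\varepsilon$-net of size at most $\exp(C_0/\varepsilon^2)$ for every $\varepsilon>0$. Use the two scales $\varepsilon_1=q^{-1/2}$ and $\varepsilon_2=(2C_0/(q\log q))^{1/2}$. This gives
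$$T_2\subseteq P+\Delta+\varepsilon_2B_2^m,$$
where $P\subseteq T_2$ has at most $e^{C_0q}$ elements, and $\Delta$ consists of at most $q^{q/2}$ vectors of norm at most $\varepsilon_1$. By Lemma 7(b), $\lambda(P)\le C$ and $\lambda(\Delta)\le1$.

To represent the ball, let $X$ be $d^{-1/q}$ times a $d\times m$ standard Gaussian matrix. Since $q\le m$, the law of large numbers shows that, almost surely for large $d$,
$$\|X^\top\|_{2,q}\le C\sqrt m\qquad\text{and}\qquad\|Xu\|_q\ge c\sqrt q\,\|u\|_2\ \text{ for all }u.$$
Comparing support functions gives $\lambda(B_2^m)\le C\sqrt{m/q}$. Finally, $\varepsilon_2\sqrt{m/q}\le C$ by the choice of $q$. Lemma 7(a) completes the proof. ∎

### D.2 Proof of the lower bound

Let $q_0$ be the least even integer with $q_0\ge Q$. By Carathéodory's theorem, there is a random sign vector $\xi$ that takes at most $(m+1)^{q_0}$ values and has the same moments as $\sigma$ up to degree $q_0$. For $2\le q\le q_0$, passing to the next even moment gives $\|\xi\cdot u\|_{L_q}\le\sqrt{2q}\,\|u\|_2$.

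Let $T$ consist of $\pm e_1$ and all values of $\pm\xi/\sqrt{mq_0\log m}$. Massart's lemma gives $m\widehat{\mathfrak R}(T)\le C$.

- For $2\le q\le q_0$, Lemma 8 gives $\sqrt{2q}\,\lambda(T)\ge\sqrt{m/(q_0\log m)}\ge c\sqrt Q$.
- For $q>q_0$, we have $\lambda(T)\ge\|e_1\|_2=1$ by (3), so $\sqrt q\,\lambda(T)\ge\sqrt Q$.
- The case $p>2$ follows from the case $p=2$ and Proposition 3. ∎

## Appendix E. Proof of Theorem 6

### E.1 Fixed $p$

Applying Lemma 7 to the decomposition (4) gives
$$\Gamma_p(\mathcal H_S)\le\widetilde\Gamma_p(\mathcal H_S)\le C\sum_{j=1}^K2^{j(v-1)/q}+\sqrt{2^{-K}m}.$$
Taking $2^K\asymp m^{q/(q+2v-2)}$ proves the upper bound.

For the lower bound, we may assume by (3) that $m$ is large. Use the sample of Appendix B.4, and put $\gamma=\|X\|_{q,2}/\sqrt m$. At most $m/C_1^2$ columns have $\|x_i\|_q>C_1\gamma$. By (8), this number is at most $\tau n^v/4$ for a suitable constant $C_1$.

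Removing these columns from $J$ leaves a set $I$ with $\mu(I)\ge\tau n^v/4$ and $\|X_I^\top\|_{q,q}\le C_1\gamma m^{1/q}$. By (9) with $r=q$ and Lemma 9(b),
$$W\gamma\ge\frac{c\,k\,n^{v/q}}{k^{1/p}(nk)^{1/q}\log^2n}=\frac{c\,n^{(v-1)/q}}{\log^2n}\asymp\frac{m^{\frac{v-1}{q+2v-2}}}{\log^2m}.\qquad∎$$

### E.2 Optimal $p$

The constants here are universal. Sauer's lemma gives $|\mathcal H_S|\le(em/v)^v$. For $q=1+v\log(em/v)$, Lemma 7(b) then gives $\Gamma_p(\mathcal H_S)\le e$. This proves the upper bound.

The lower bound uses the fact that (2) also controls sequential Rademacher averages (see Rakhlin et al., 2015). Take $v$ disjoint ordered blocks of $\ell=\lfloor m/v\rfloor$ sample points. Let $\mathcal H$ consist of the functions that are an arbitrary threshold on each block and vanish elsewhere. Its VC-dimension is $v$.

Take any representation, normalized so that $W=1$, and put $\gamma=\|X\|_{q,2}/\sqrt m$. Call a point *good* if $\|x_i\|_q\le4\gamma$. At most $m/16$ points are not good, and $\ell\ge m/(2v)$. Hence at least $3v/4$ blocks contain at least $\ell/2$ good points.

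Binary search among the good points of these blocks gives $L\ge cv\log(em/v)$ adaptive queries $i_1,\dots,i_L$ for which every sequence of answers is consistent with some $h\in\mathcal H$. Answer the $j$th query with $(1+\sigma_j)/2$, and let $h$ be consistent with the answers. Then
$$\frac L2=\mathbb E\sum_j\sigma_jh(s_{i_j})\le\mathbb E\Big\|\sum_j\sigma_jx_{i_j}\Big\|_q\le4\gamma\sqrt{(q-1)L}.$$
The last step iterates the inequality
$$\tfrac12\big(\|f+x\|_q^2+\|f-x\|_q^2\big)\le\|f\|_q^2+(q-1)\|x\|_q^2$$
(Ball et al., 1994), using that $i_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Thus $\sqrt{q-1}\,\gamma\ge\sqrt L/8$. ∎

## Appendix F. Proof of Lemma 9

The case $q=2$ is immediate. Assume that $q>2$ and that $D$ is large. The columns $f_i$ of $A$ satisfy $\|f_i\|_2^2\le D$ and $\|f_i\|_\infty\le1$, so $\|f_i\|_q\le\sqrt k$. By duality, it suffices to bound $\|A_J^\top y\|_2$ and $\|A_J^\top y\|_p$ uniformly over $\|y\|_p\le1$.

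Each entry of $A_JA_J^\top-\tau AA^\top$ is a sum of independent centered variables bounded by $1$, with total variance at most $k$. By Bernstein's inequality, with probability at least $1-2D^4e^{-\sqrt k/3}$,
$$\text{every entry of }A_JA_J^\top-\tau AA^\top\text{ is at most }k^{3/4}\text{ in absolute value.}\tag{10}$$
In particular, every row of $A_J$ then has squared Euclidean norm at most $2k$.

We will also use that a sum $Z$ of independent Bernoulli variables satisfies $\mathbb E\,\nu^Z\le\exp(\nu\,\mathbb EZ)$ for $\nu\ge1$.

### F.1 Proof of part (a)

**Large coordinates.** Write $y=y'+y''$, where $y'$ keeps the coordinates larger than $k^{-1/8}$ in absolute value. Then $\|y'\|_1\le k^{1/8}$ and $\|y'\|_2\le1$. By (10),
$$\|A_J^\top y'\|_2^2\le\tau D+k^{3/4}\|y'\|_1^2\le2k.$$
The rest satisfies $\|y''\|_2\le\varepsilon$, where $\varepsilon=D^{-\beta}$ and $\beta=(2-p)/(8q)$.

**Greedy approximation.** Put $u_i=f_i/\sqrt k$, so that $\|u_i\|_q\le1$. Define
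$$\Psi(y)=\frac{q-1}2\|y\|_p^2+\frac1{2\varepsilon^2}\|y\|_2^2.$$
This function is $1$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994), so its conjugate $\Psi^*$ is $1$-smooth with respect to $\|\cdot\|_q$. The function $G(g)=y''\cdot g-\Psi^*(g)$ satisfies $G(0)=0$ and $G\le\Psi(y'')\le q/2$.

Start at $g=0$ and run stages $j=1,\dots,L$, where $L=\lceil\log_2D\rceil$. In stage $j$, as long as some $i\le M$ has
$$|(y''-\nabla\Psi^*(g))\cdot u_i|>2^{-j},$$
add $\pm2^{-j}u_i$ to $g$, with the sign of this inner product. By smoothness, each such step increases $G$ by at least $4^{-j}/2$. If $K_j$ is the total number of steps in stages $1,\dots,j$, it follows that
$$\sum_jK_j4^{-j}\le2q.$$

Let $y_j=\nabla\Psi^*(g)$ at the end of stage $j$. Then $|(y''-y_j)\cdot u_i|\le2^{-j}$ for all $i$. Since $g=\nabla\Psi(y_j)$ and $G(g)\ge0$,
$$\frac{\|y''-y_j\|_2^2}{2\varepsilon^2}\le\Psi(y'')-\Psi(y_j)-g\cdot(y''-y_j)=\Psi(y'')-G(g)\le\frac q2.$$
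Hence $\|y_j\|_2\le2\sqrt q\,\varepsilon$.

**Union bound.** Let $\mathcal Y_K$ be the set of vectors $\nabla\Psi^*(g)$ of Euclidean norm at most $2\sqrt q\,\varepsilon$, where $g$ is a sum of $K$ vectors of the form $\pm2^{-j}u_i$ with $j\le L$. This set depends on neither $y$ nor $J$, and it has at most $(2ML)^K\le D^{3K}$ elements.

Fix $\bar y\in\mathcal Y_K$ and $j\le L$, and let $Z=\#\{i\in J:|\bar y\cdot u_i|>2^{-j}\}$. Then
$$\mathbb EZ\le\tau\,4^j\|A^\top\bar y\|_2^2/k\le4q\varepsilon^24^j.$$
Markov's inequality applied to $\varepsilon^{-Z}$, with $\varepsilon\le1/e$, gives
$$\mathbb P\big[Z>4q\varepsilon4^j+4(K+1)/\beta\big]\le D^{-4(K+1)}.$$
With probability at least $1-2LD^{-4}$, none of these events occurs for any $K\ge0$, $\bar y\in\mathcal Y_K$ and $j\le L$. In that case, for every $y$,
$$n_j:=\#\{i\in J:|y''\cdot u_i|>2^{1-j}\}\le4q\varepsilon4^j+4(K_j+1)/\beta.$$
Since $|y''\cdot u_i|\le1$ and $M4^{-L}\le1$,
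$$\sum_{i\in J}(y''\cdot u_i)^2\le4+16\sum_{j=1}^L4^{-j}n_j\le4+64q\varepsilon L+\frac{64(2q+1)}\beta\le C.$$
Thus $\|A_J^\top y''\|_2^2\le Ck$. ∎

### F.2 Proof of part (b)

Fix a power of two $\rho\in[1/(2M),\sqrt k]$. Put $K=k\rho^{-p}\ge1$ and $\eta=\rho^{p-1}/k$, so that $\eta\rho=1/K$. We show that, with high probability, every $\|y\|_p\le1$ satisfies
$$\#\{i\in J:|y\cdot f_i|>C\rho\}\le CK\log D.\tag{11}$$

**Greedy approximation.** Let $G(g)=y\cdot g-\|g\|_q^q/q$, which is at most $1$. Starting at $g=0$, add a vector $\pm\eta f_i$ to $g$ as long as some such step increases $G$ by at least $\eta\rho$. There are at most $K$ steps.

At the end $G(g)\ge0$, so $\|g\|_q^{q-1}\le q$. Hence $\bar y=(|g_l|^{q-2}g_l)_l$ satisfies $\|\bar y\|_p\le q$. Taylor's formula and the stopping rule give, for every $i$,
$$|(y-\bar y)\cdot f_i|\le\rho+C\eta\chi_i+C\eta^{q-1}D,\qquad\text{where }\chi_i=\sum_l|g_l|^{q-2}A_{li}^2.$$
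The last term is at most $C\rho$, because $\eta^{q-1}D=\rho k^{1-q/2}$.

Let $r=q/(q-2)$. Hölder's inequality and $\|f_i\|_2^2\le D$ give $(\chi_i/k)^r\le\sum_l|g_l|^qA_{li}^2$. By (10), it follows that
$$\sum_{i\in J}(\chi_i/k)^r\le2k\|g\|_q^q\le Ck.$$
The inequality $\eta\chi_i>\rho$ is equivalent to $\chi_i/k>\rho^{2-p}$, and $(2-p)r=p$. So it holds for at most $CK$ indices $i\in J$. All other indices satisfy $|(y-\bar y)\cdot f_i|\le C\rho$.

**Union bound.** We have $\|A^\top\|_{1\to1}\le D$ and $\|A^\top\|_{2\to2}\le\sqrt D$. By the Riesz–Thorin theorem, $\|A^\top\|_{p\to p}^p\le D$. For a fixed $\bar y$ with $\|\bar y\|_p\le q$, the count $Z=\#\{i\in J:|\bar y\cdot f_i|>\rho\}$ therefore has mean at most $q^2K$.

Markov's inequality applied to $2^Z$ gives $\mathbb P[Z>CK\log D]\le D^{-4K}$ for $C$ large enough. There are at most $(2M+1)^K\le D^{3K}$ possible vectors $\bar y$. Hence, on the event (10), inequality (11) holds for all $y$ outside an event of probability at most $1/D$.

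There are $O(\log D)$ values of $\rho$, so with probability tending to $1$, (11) holds for all of them. Every $|y\cdot f_i|$ is at most $\sqrt k$, and the values below $C/M$ contribute at most $C$ to $\|A_J^\top y\|_p^p$. Summing (11) over the dyadic levels gives $\|A_J^\top y\|_p^p\le Ck\log^2D$, which implies (b). ∎
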